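\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\word}{\mathsf{w}}
\newcommand{\sz}{\operatorname{size}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Taking bearings through noise:\\ Optimal estimation of latent angles at growing rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angle-preserving embeddings need estimates of the angles between noiseless samples. Fischer and Ma justify the use of principal component analysis (PCA) for this task in a spiked model with $n$ samples, $d$ features and fixed rank $r$. Above the spectral threshold, they show that latent inner products are recovered up to an explicit bias and a remainder $O_P(n^{-1/2+\epsilon})$. Typical angles, however, are decided at the much smaller scale $r/n$. In the same model, we give a spectral estimator whose error bound has no bias term and is $O_P(\sqrt r/n)$ for delocalized signals with $n=O(d)$. Our analysis allows every rank $r\le\min(n,d)^{1-\delta}$, every polynomial aspect ratio, non-Gaussian noise and an arbitrary condition number. The resulting rate for angles is \textit{minimax optimal}, without logarithmic loss. We also go below the threshold. For spikes of constant size, angles can be estimated consistently if and only if $r\to\infty$ above the threshold, and if and only if $r/\sqrt n\to\infty$ below it. PCA is inconsistent in both regimes.
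\end{abstract}

\section{Introduction}

A visualization can be no more reliable than the geometric quantities it is fitted to. The embedding method \textsc{Mercat} of Fischer and Ma~\cite{FM} is fitted to the angles of triangles formed by data points. Since noise distorts these angles in high dimensions, the method computes them from the leading $r$ principal components. This step is supported by their main result, Theorem~1 of~\cite{FM}. For a spiked model of fixed rank, with all spikes above the Baik--Ben Arous--P\'ech\'e (BBP) threshold~\cite{BBP}, it expresses the error of each estimated inner product as an explicit bias plus $O_P(n^{-1/2+\epsilon})$.

This leaves the accuracy of the \textit{angles} undetermined. The latent points are the rows of an $n\times r$ matrix with orthonormal columns, so their average squared length is $r/n$, far below the remainder. The bias does not vanish for spikes of constant size. The theorem also says nothing about growing rank or about spikes below the threshold.

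We determine how well latent angles can be estimated, and find that the rank is decisive. At constant signal strength the latent points cannot be located consistently. An angle, however, combines $r$ coordinates, and their errors average out once the bias is removed. For $n=O(d)$ and equal spikes of fixed strength $\sigma$, normalized so that the threshold is $\sigma=1$, the minimax error for the cosine of an angle has order
\[
\frac1{\sqrt r}\quad\text{if }\sigma>1,\qquad\qquad \min\Big\{1,\frac{\sqrt n}{r}\Big\}\quad\text{if }\sigma<1 .
\]

We make four \textbf{contributions}. (i) We construct a \textbf{debiased spectral estimator} and bound its error at the scale of the latent points, for nearly linear rank and any fixed distance above the threshold. (ii) We prove a \textbf{matching lower bound} for angles in all parameters. (iii) We find the \textbf{exact order of the rank needed below the threshold}. (iv) We show that \textbf{PCA stays inconsistent} as the rank grows, so the estimator has to be changed.

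\section{Related Work}

Theorem~1 of~\cite{FM} is derived from work of Bloemendal, Knowles, Yau and Yin~\cite{BKYY} and of Bao, Ding, Wang and Wang~\cite{BDWW}. These papers also contain finer, direction-dependent remainders and limit laws, and Seo~\cite{Seo} treats generalized spiked models in ultra-high dimension. This line of work describes the biased PCA eigenvectors, in~\cite{BKYY,BDWW} for bounded rank. Row-wise perturbation bounds such as~\cite{CLCPC} allow growing rank, but require a signal well above the threshold and control positions, so they do not capture averaging across coordinates.

The closest work concerns bias correction. Mestre~\cite{Mestre} estimates bilinear forms of eigenprojections with absolute error $o(1)$ when $n\asymp d$. Koltchinskii, L\"offler and Nickl~\cite{KLN} estimate linear forms of simple eigenvectors efficiently. Koltchinskii~\cite{Kol} uses a jackknife to reach the rate $d^{-1/2}$ for smooth functionals, including bilinear forms of projections. The last two papers assume Gaussian data and effective rank $o(d)$, which excludes bounded spikes with $n\asymp d$. Li, Cai, Poor and Chen~\cite{LCPC} debias individual eigenvectors under Gaussian noise and small eigengaps, for signals a polylogarithmic factor above the threshold. Song, Yang and Ma~\cite{SYM} correct the bias of singular vectors to estimate a shared subspace. Angles require error $o(r/n)$ in single entries of a rank-$r$ projection, and we know of no earlier result that achieves this for bounded spikes throughout our range of ranks.

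Spiked models of sublinear rank have been studied through their mutual information~\cite{HK,BKR}. Our lower bounds need the order of magnitude of a vanishing posterior overlap. We obtain it with the second moment method, whose use for non-reconstruction we take from Banks et al.~\cite{Banks}.

\section{Optimal estimation of latent angles}

\subsection{Formal description}

We use the model of~\cite{FM},
\[
X=U\Lambda^{1/2}Y^\top+Z\in\R^{n\times d},\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_r),\qquad \lambda_k=\phi^{1/2}\sigma_k,\qquad \phi=n/d .
\]
Here $U\in\R^{n\times r}$ is deterministic with orthonormal columns, and $\sigma_1\ge\dots\ge\sigma_r>0$. The entries of $Y\in\R^{d\times r}$ and $Z$ are independent, with mean zero and variance one, and need not be identically distributed. Their $p$th absolute moments are bounded by constants $C_p$ for all $p$, as in the results~\cite{BKYY,BDWW} on which~\cite{FM} relies. We take these constants large enough to admit Gaussian entries. With $N=\min(n,d)$, we assume throughout that, for a fixed $\delta\in(0,1/2]$,
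\[
n^{\delta}\le d\le n^{1/\delta},\qquad r\le N^{1-\delta}.
\]
Constants $c,C$ depend only on $\delta$ and the $C_p$, and all statements are for sufficiently large $n$.

The latent points are the rows $U_i$ of $U$, and their Gram matrix is the projection $P=UU^\top$. Let $\theta_{jk,i}$ be the angle at $U_i$ between $U_j$ and $U_k$. We call the triple $(i,j,k)$ \textit{regular} if
\[
\|U_j-U_i\|^2\ge r/n\quad\text{and}\quad \|U_k-U_i\|^2\ge r/n .
\]
For comparison, the mean squared distance between the points is $2r/(n-1)$ when they are centered.

{\bf From inner products to angles.} We estimate cosines, which are the quantities that \textsc{Mercat} fits in practice. Consistency for cosines and for angles are equivalent, and the two errors are comparable away from $0$ and $\pi$. For $a=e_j-e_i$, $b=e_k-e_i$ and a matrix $A$, put
\[
\gamma_{jk,i}(A)=\frac{a^\top Ab}{\sqrt{a^\top Aa}\,\sqrt{b^\top Ab}},
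\]
clipped to $[-1,1]$ and set to $0$ unless both radicands are positive. Then $\gamma_{jk,i}(P)=\cos\theta_{jk,i}$, and
\begin{equation}\label{eq:stab}
|\gamma_{jk,i}(A)-\cos\theta_{jk,i}|\le 4\eta,\qquad \eta=\max_{u,v\in\{a,b\}}\frac{|u^\top(A-P)v|}{\|Pu\|\|Pv\|}.
\end{equation}
Indeed, the left side is at most $2\eta/(1-\eta)$ if $\eta\le 1/2$, and it never exceeds $2$.

\subsection{Computational and statistical strategies}

{\bf PCA as a pilot.} Each column $x_\mu$ of $X$ satisfies $\E x_\mu x_\mu^\top-I=U\Lambda U^\top$. Multiplying this matrix by any $W\in\R^{n\times r}$ with $U^\top W$ invertible gives an exact basis of the latent space. We therefore use PCA only to find such a $W$, and estimate the product from fresh columns. Most columns go to the pilot, so that its spikes stay above the threshold.

{\bf Two independent bases.} From two independent estimates $B_1,B_2$ we form the oblique projection $B_1(B_2^\top B_1)^{-1}B_2^\top$. The use of independent copies avoids the leading squared-noise term. The same principle underlies split-sample instrumental variables~\cite{AK} and asymmetric eigenvector methods~\cite{CCF}.

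{\bf Extrapolation.} The matrix inverse leaves a higher-order bias. We remove it by Richardson extrapolation, in the spirit of the jackknife in~\cite{Kol}. We vary the sample size by random thinning, which works even when the columns have different distributions.

Algorithm~\ref{alg} combines these steps. It needs no knowledge of the spikes.

\begin{algorithm}[ht]
\caption{Debiased spectral estimation of the latent Gram matrix}\label{alg}
\begin{algorithmic}
\Require data $X$; rank $r$; margin $\delta$
\State $m\gets\lfloor\delta d/8\rfloor$, \quad $L\gets 2\lceil 2/\delta\rceil+4$
\State Split the columns into blocks $I_0,I_1,I_2$ of sizes $d-2m,\ m,\ m$
\State $W\gets$ leading $r$ left singular vectors of the block $I_0$
\For{$\kappa=1,\dots,L$}
\State Draw independent weights: $w_\mu=\kappa$ with probability $1/\kappa$, and $w_\mu=0$ otherwise
\State $B_\ell\gets m^{-1}\sum_{\mu\in I_\ell}w_\mu(x_\mu x_\mu^\top-I)W$ for $\ell=1,2$
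\State $\Pi_\kappa\gets B_1(B_2^\top B_1)^{-1}B_2^\top$ \Comment{zero if the inverse does not exist}
\EndFor
\State \Return $\widetilde P=\sum_{\kappa=1}^L(-1)^{\kappa-1}\binom L\kappa\Pi_\kappa$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}

The effective noise level at spike strength $\sigma$ is
\[
\tau(\sigma)=\frac{\sqrt{1+\phi^{1/2}\sigma}}{\sigma}.
\]
It decreases in $\sigma$, and is of constant order when $\sigma$ is fixed and $n=O(d)$. Our first result takes the place of Theorem~1 of~\cite{FM}. All proofs are in the appendix.

\begin{thm}[Accuracy of the debiased estimator]\label{thm:upper}
Suppose $\sigma_r\ge1+\delta$ and put $\tau=\tau(\sigma_r)$. For deterministic unit vectors $a,b$ and $1\le t\le10\log n$, with probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:main}
|a^\top(\widetilde P-P)b|\le C\sqrt t\left(\frac{\tau(\|Pa\|+\|Pb\|)+\tau^2\|Pa\|\|Pb\|}{\sqrt n}+\frac{\tau^2\sqrt{r+t}}{n}\right).
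\end{equation}
For each regular triple, with probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:angle}
|\gamma_{jk,i}(\widetilde P)-\cos\theta_{jk,i}|\le C(\tau+\tau^2)\sqrt{t/r}.
\end{equation}
\end{thm}

No incoherence, separation between spikes or bound on $\sigma_1$ is assumed. To compare with~\cite{FM}, take $a=e_i$, $b=e_j$ and $\tau=O(1)$. The error is then $O_P(\tau n^{-1/2})$ for every $U$, with no bias term. For rows of squared length $O(r/n)$ it is
\[
\widetilde P_{ij}-U_i^\top U_j=O_P(\tau\sqrt r/n).
\]
With $t=4\log n$, the bound \eqref{eq:angle} holds for all regular triples simultaneously with probability $1-O(1/n)$.

We next ask what any estimator can achieve. For $0<\sigma\le\bar\sigma\le\infty$, consider all models as above whose spikes lie in $[\sigma,\bar\sigma]$ and in which $(1,2,3)$ is regular. Let $\cR$ be the infimum of all $\epsilon$ for which some possibly randomized estimator $\widehat\gamma$ satisfies $\PP(|\widehat\gamma-\cos\theta_{23,1}|>\epsilon)\le1/4$ in all these models.

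\begin{thm}[Minimax rates on both sides of the threshold]\label{thm:minimax}
Let $r\ge2$ and $\tau=\tau(\sigma)$.
\begin{enumerate}
\item[(a)] If $\sigma\ge1+\delta$, then $\cR\asymp\min\{1,(\tau+\tau^2)/\sqrt r\}$.
\item[(b)] If $\sigma\le1-\delta$, then $\cR\ge c\min\{1,\sqrt n/r\}$. If in addition $\sigma\ge\delta$ and $\bar\sigma\le1/\delta$, then $\cR\to0$ if and only if $r/\sqrt n\to\infty$. If moreover $\bar\sigma=\sigma$, then $\cR\asymp\min\{1,\sqrt n/r\}$.
\item[(c)] If the loss is replaced by its maximum over all regular triples, the minimax error is at least $c\min\{1,\tau\sqrt{(\log n)/r}\}$.
\end{enumerate}
\end{thm}

All upper bounds are attained in polynomial time. For fixed supercritical spikes and $n=O(d)$, one angle can thus be recovered if and only if $r\to\infty$, and all regular angles at once if and only if $r/\log n\to\infty$.

The proof also limits the consistency statement that follows Theorem~1 in~\cite{FM}. If $r\ge2$ and the common spike strength are fixed, there are two configurations with angles $\pi/3$ and $\pi/2$ whose Kullback--Leibler divergence stays bounded. No estimator is consistent for both, however large that fixed strength is.

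Finally, PCA does not share the benefit of a growing rank. Let $\widehat P$ project onto the leading $r$ eigenvectors of $XX^\top$, so that $\gamma_{jk,i}(\widehat P)$ is the cosine of the estimator of~\cite{FM}.

\begin{thm}[Inconsistency of PCA angles]\label{thm:pca}
Let the entries be Gaussian, let all spikes equal $\sigma\le1/\delta$, and let $r\to\infty$. There are matrices $U$ for which $(1,2,3)$ is regular and $\cos\theta_{23,1}=0$, but $\PP(\gamma_{23,1}(\widehat P)\ge c)\ge c$.
\end{thm}

\section{Discussion and Conclusion}

We have found the optimal accuracy of latent angle estimation above the BBP threshold, and the rank at which consistent estimation becomes possible below it. The estimated cosines can be used directly as targets in an angle-preserving embedding.

Our results do not determine the rate in the critical window $\sigma\to1$, for rank proportional to $N$, or for unequal subcritical spikes, where we identify only the boundary of consistency. We assume a known rank and unit noise variance, as the theory in~\cite{FM} does. The constants have not been optimized, and we have not evaluated the estimator empirically.

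\begin{thebibliography}{99}\small
\bibitem{AK} J. Angrist and A. Krueger. Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.} 13, 1995.
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem{Banks} J. Banks, C. Moore, N. Verzelen, R. Vershynin and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. arXiv:1607.05222.
\bibitem{BDWW} Z. Bao, X. Ding, J. Wang and K. Wang. Statistical inference for principal components of spiked covariance matrices. \emph{Ann. Statist.} 50, 2022.
\bibitem{BKR} J. Barbier, J. Ko and A. Rahman. A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189.
\bibitem{BKYY} A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin. On the principal components of sample covariance matrices. \emph{Probab. Theory Related Fields} 164, 2016.
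\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CLCPC} C. Cai, G. Li, Y. Chi, H. V. Poor and Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. \emph{Ann. Statist.} 49, 2021.
\bibitem{CGT} R. Chen, A. Gittens and J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Inf. Inference} 1, 2012.
\bibitem{CCF} Y. Chen, C. Cheng and J. Fan. Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. \emph{Ann. Statist.} 49, 2021.
\bibitem{FM} J. Fischer and R. Ma. Sailing in high-dimensional spaces: Low-dimensional embeddings through angle preservation. arXiv:2406.09876.
\bibitem{HK} J. Husson and J. Ko. Spherical integrals of sublinear rank. arXiv:2208.03642.
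\bibitem{Kol} V. Koltchinskii. Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.
\bibitem{KLN} V. Koltchinskii, M. L\"offler and R. Nickl. Efficient estimation of linear functionals of principal components. arXiv:1708.07642.
\bibitem{LCPC} G. Li, C. Cai, H. V. Poor and Y. Chen. Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298.
\bibitem{Mestre} X. Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem{Mui} R. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{Seo} W. Seo. Asymptotics of ultra-high-dimensional generalized spiked sample covariance matrix. arXiv:2604.26178.
\bibitem{SYM} X. Song, Y. Yang and C. Ma. Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.
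\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix
\section{Theory}

We write $\xi\prec s$ if $\|\xi\|_{L^p}\le C_{p,\epsilon}N^\epsilon s$ for all $p\ge1$ and $\epsilon>0$. Such bounds can be multiplied, by H\"older's inequality. An event holds \textit{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $y_\mu$ and $z_\mu$ be the $\mu$th columns of $Y^\top$ and $Z$, and stack them into $g_\mu\in\R^{r+n}$. Then $x_\mu=\Gamma g_\mu$ with $\Gamma=[U\Lambda^{1/2},I_n]$. Rosenthal's inequality gives $\|v^\top g_\mu\|_{L^p}\le C'_p\|v\|$. By the singular value decomposition, a deterministic matrix $A$ of rank at most $k$ therefore satisfies
\begin{equation}\label{eq:ros}
\big\|\,\|A^\top g_\mu\|\,\big\|_{L^p}\le C''_p\sqrt k\,\|A\|,\qquad \|g_\mu^\top Ag_\mu\|_{L^p}\le C''_p\,k\,\|A\|,
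\end{equation}
the latter for square $A$. For a block of $m\asymp d$ columns and independent weights $w_\mu\in[0,L]$ of mean one, put
\[
S_\mu=w_\mu g_\mu g_\mu^\top-\diag(I_r,\,w_\mu I_n),\qquad H=\frac1m\sum_\mu S_\mu .
\]
The $S_\mu$ are independent and centered.

\begin{lem}\label{lem:mean}
Let $A,A',v$ be deterministic, where $A$ has $k\le n$ columns and $A'$ has at most $r$ columns.
\begin{enumerate}
\item[(a)] $\|A^\top HA'\|\prec\|A\|\|A'\|\sqrt{(k+r)/m}$. The same holds if a summand of $H$ is deleted.
\item[(b)] For $1\le t\le10\log n$, $\|A^\top Hv\|\le C\|A\|\|v\|\sqrt{(k+t)/m}$ with probability at least $1-2e^{-t}$.
\end{enumerate}
\end{lem}

\begin{proof}
Normalize $A,A',v$ to have norm one. For (a), let $M_\mu=A^\top S_\mu A'/m$. The matrix Rosenthal inequality (\cite[Theorem A.1]{CGT}, with symmetrization and Hermitian dilation) bounds the $L^p$ norm of $\|\sum M_\mu\|$ by a $p$-dependent constant times
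\[
(\log n)\Big(\big\|\textstyle\sum\E M_\mu M_\mu^\top\big\|^{1/2}+\big\|\sum\E M_\mu^\top M_\mu\big\|^{1/2}+\big\|\max_\mu\|M_\mu\|\big\|_{L^p}\Big).
\]
By \eqref{eq:ros} and Cauchy--Schwarz, the first two terms in the bracket are at most $C\sqrt{(k+r)/m}$. Also $\max_\mu\|M_\mu\|\prec\sqrt{kr}/m\le\sqrt{k/m}$.

For (b), replace $A^\top S_\mu v$ by zero when its norm exceeds $N^{1/4}\sqrt k$. By \eqref{eq:ros}, this changes nothing w.o.p., and shifts the mean by $O(n^{-K})$ for every $K$. Bousquet's inequality~\cite[Theorem 12.5]{BLM} implies that a sum $\Sigma_0$ of independent centered vectors of norm at most $B$ satisfies $\|\Sigma_0\|\le C(\E\|\Sigma_0\|+\sqrt{v_0t}+Bt)$ with probability at least $1-e^{-t}$, where $v_0=\|\operatorname{Cov}\Sigma_0\|$. Here $\E\|\Sigma_0\|\le C\sqrt{k/m}$, $v_0\le C/m$, and $Bt\le2N^{1/4}\sqrt k\,t/m\le\sqrt{k/m}$.
\end{proof}

Put $\lambda=\lambda_r$ and $\omega^2=1+1/\lambda$. The next lemma shows that the pilot sees every latent direction.

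\begin{lem}\label{lem:pilot}
W.o.p., $\Lambda^{1/2}U^\top W$ is invertible and its inverse has norm at most $C\omega$.
\end{lem}

\begin{proof}
In this proof $X$, $Y$ and $Z$ are restricted to the pilot features. Write $X=\Gamma G$, where $G$ has columns $g_\mu$ and size $n'\times d'$, with $n'=n+r$ and $d'=d-2m$. Let $\phi'=n'/d'$. Our choice of $m$ gives $\lambda/\sqrt{\phi'}\ge1+\delta/3$. Define $\vartheta(s)=n'+d'+\sqrt{n'd'}\,(s+1/s)$. We use only the rank-zero and rank-one cases of~\cite[Theorem 2.3]{BKYY}: for fixed $s>1$, uniformly in deterministic unit vectors $v$, w.o.p.
\begin{equation}\label{eq:bkyy}
\|G\|^2=\vartheta(1)+o(\sqrt{nd}),\qquad \big\|G^\top G+s\sqrt{\phi'}\,G^\top vv^\top G\big\|=\vartheta(s)+o(\sqrt{nd}).
\end{equation}

\emph{Step 1: exponential concentration in one direction.} Fix $s=1+\delta/4$ and $x=\vartheta(s)$. The convex set $\mathcal G=\{\|G\|^2\le(x+\vartheta(1))/2\}$ has overwhelming probability. On it, $R=(xI-G^\top G)^{-1}$ is positive definite with $\|R\|\le C/\sqrt{nd}$. The function
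\[
f_v(G)=\sqrt{\phi'}\,v^\top GRG^\top v=\sqrt{\phi'}\,\sup_h\big(2v^\top Gh+\|Gh\|^2-x\|h\|^2\big)
\]
is convex on $\mathcal G$. The norm of $G^\top G+s'\sqrt{\phi'}G^\top vv^\top G$ exceeds $x$ exactly when $s'f_v>1$. Applying \eqref{eq:bkyy} with $s'$ slightly above and below $s$ shows that $f_v\to1/s$ in probability, uniformly in $v$.

The gradient of $f_v$ is $2\sqrt{\phi'}(v+Gh)h^\top$, where $h=RG^\top v$. Where $f_v\le2$, we have $\|h\|^2\le\|R\|f_v/\sqrt{\phi'}\le C/n$. The Frobenius norm of the gradient there is at most $C\sqrt{(n+d)/(nd)}\le C/\sqrt N$. Let $\tilde f_v$ be the supremum of the tangent planes of $f_v$ at the points of $\mathcal G\cap\{f_v\le2\}$. It is convex and $C/\sqrt N$-Lipschitz everywhere, and equals $f_v$ on that set. On the rest of $\mathcal G$ it is at least $2$, as one sees from the tangent plane at the point of the segment $[0,G]$ where $f_v=2$.

Condition on all entries of $G$ being at most $N^{\delta/4}$ in absolute value. This event holds w.o.p.\ and preserves independence, and the medians of $\tilde f_v$ tend to $1/s$. Talagrand's inequality for convex Lipschitz functions of bounded independent variables~\cite[Theorem 7.12]{BLM} gives, for fixed small $\epsilon>0$,
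\[
\PP\big(G\in\mathcal G,\ |f_v-1/s|>\epsilon\big)\le\PP\big(|\tilde f_v-1/s|>\epsilon\big)\le4\exp(-c\epsilon^2N^{1-\delta/2}).
\]

\emph{Step 2: there are $r$ outliers.} Since $\Gamma\Gamma^\top=I+U\Lambda U^\top$, we can write $\Gamma^\top\Gamma=I+V_+\Lambda V_+^\top-V_0V_0^\top$, where $V=[V_+,V_0]$ has $2r$ orthonormal columns. Apply Step 1 on a $1/4$-net of the unit sphere in the span of $V$, with at most $9^{2r}$ points. As $r\le N^{1-\delta}$, the matrix $M=V^\top GRG^\top V$ satisfies $\|\sqrt{\phi'}M-I/s\|\le2\epsilon$ w.o.p. For small $\epsilon$, all eigenvalues of $M$ then exceed $1/\lambda$.

Consider the vectors $h=RG^\top V\zeta$ for which the last $r$ coordinates of $M\zeta=V^\top Gh$ vanish. They form an $r$-dimensional space, and for $\zeta\ne0$,
\[
h^\top(X^\top X-xI)h\ge\lambda\|M\zeta\|^2-\zeta^\top M\zeta>0 .
\]
Hence the $r$th singular value of $X$ satisfies $s_r^2\ge x\ge\|G\|^2+c\sqrt{nd}$.

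\emph{Step 3: alignment.} Let $v$ be any unit vector in the span of $W$, and put $\xi=\|\Lambda^{1/2}U^\top v\|$. It suffices to show $\xi^2\ge c\min(1,\lambda)$. If $n\ge d$, then $s_r\le\|X^\top v\|\le\|G\|+\|Y\|\xi$. Since $s_r-\|G\|\ge c\sqrt d$, and $\|Y\|\le C\sqrt d$ w.o.p.\ by Lemma~\ref{lem:mean}(a), we get $\xi\ge c$.

If $n<d$, we use $s_r^2\le\|G\|^2\|\Gamma^\top v\|^2=\|G\|^2(1+\xi^2)$ and $\|G\|^2\le d'(1+C\sqrt\phi)$. Step 2 gives $\xi^2\ge c\sqrt\phi$. Lemma~\ref{lem:mean}(a), with unit weights and an orthonormal basis of the span of $\Gamma^\top U$, also gives $s_r^2\ge(1+\lambda)d'(1-\sqrt\phi)$ w.o.p. Hence $\xi^2\ge\min(1,\lambda)-C\sqrt\phi$. The two lower bounds together prove the claim.
\end{proof}

{\bf Removing the condition number.} Condition on a pilot block for which Lemma~\ref{lem:pilot} holds. The matrix $\Pi_\kappa$ is unchanged if $B_1$ or $B_2$ is multiplied on the right by an invertible matrix. We may therefore replace $W$ by $\widetilde W=W(\Lambda^{1/2}U^\top W)^{-1}$. Put $T=\Gamma^\top\widetilde W=\binom{I_r}{\widetilde W}$, so that $\|T\|\le C\omega$. With $H_\ell$ the matrix $H$ of block $\ell$, define
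\[
\Xi_\ell=[I_r,0]H_\ell T,\qquad \Theta_\ell=\lambda^{-1/2}[0,I_n]H_\ell T,\qquad D=\lambda^{1/2}\Lambda^{-1/2},\qquad F_\ell=\Theta_\ell(I+\Xi_\ell)^{-1}D .
\]
Then $\|D\|=1$, and $B_\ell=U\Lambda^{1/2}(I+\Xi_\ell)+\lambda^{1/2}\Theta_\ell=(U+F_\ell)\Lambda^{1/2}(I+\Xi_\ell)$. Whenever the inverses exist,
\begin{equation}\label{eq:pi}
\Pi_\kappa=(U+F_1)\big(I+U^\top F_1+F_2^\top U+F_2^\top F_1\big)^{-1}(U+F_2)^\top .
\end{equation}
From $\tau^2=\phi\omega^2/\lambda$ and $\sigma_r\ge1$ we have
\begin{equation}\label{eq:scales}
\frac{\omega}{\sqrt{m\lambda}}\asymp\frac{\tau}{\sqrt n},\qquad \frac{\omega^2}{m}\le\frac CN,\qquad \tau^2\le1+\sqrt\phi\le2\sqrt{n/N}.
\end{equation}

{\bf Expansion into words.} Let $\rho=\sqrt{r/N}\le N^{-\delta/2}$ and $\nu=\tau\sqrt{r/n}$. We call the following matrices \textit{letters}, and assign them sizes:
\[
\Xi_1,\ \Xi_2^\top:\ \rho;\qquad\quad a^\top\Theta_1,\ U^\top\Theta_1,\ \Theta_2^\top U,\ \Theta_2^\top b:\ \nu;\qquad\quad \Theta_2^\top\Theta_1:\ \tau\nu .
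\]
By \eqref{eq:scales}, every size is at most $2\rho$. Lemma~\ref{lem:mean}(a) gives $\|M\|\prec\sz(M)$ for every letter $M$, also with a summand deleted. For the last letter, condition on block 2 and use $\|\Theta_2\|\prec\tau$. In particular, w.o.p.\ all inverses in \eqref{eq:pi} can be expanded in absolutely convergent Neumann series.

This writes $a^\top(\Pi_\kappa-P)b$ as a signed sum of \textit{words}, which are products of letters and copies of $D$. A word starts with $a^\top U$ or $a^\top\Theta_1$, ends with $U^\top b$ or $\Theta_2^\top b$, and contains at least one $\Theta_\ell$. At most $C^k$ words have $k$ letters. Put $\alpha=\|Pa\|$ and $\beta=\|Pb\|$. The size of a word is the product of the sizes of its letters, times $\alpha$ if it starts with $a^\top U$ and times $\beta$ if it ends with $U^\top b$. We call six words \textit{basic}:
\begin{gather*}
a^\top\Theta_1DU^\top b,\qquad a^\top UD\Theta_2^\top b,\qquad a^\top\Theta_1D^2\Theta_2^\top b,\\
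a^\top U(U^\top\Theta_1)DU^\top b,\qquad a^\top UD(\Theta_2^\top U)U^\top b,\qquad a^\top UD(\Theta_2^\top\Theta_1)DU^\top b .
\end{gather*}
Their sizes are at most $\sqrt r\,\cE$, where
\[
\cE=\frac{\tau(\alpha+\beta)+\tau^2\alpha\beta}{\sqrt n}+\frac{\tau^2\sqrt r}{n}.
\]
Up to factors $D$, every other word $\word$ arises from a basic word by inserting at least one letter. If it has $k$ letters, then
\begin{equation}\label{eq:size}
\sz(\word)\le(2\rho)^{\max(1,k-2)}\sqrt r\,\cE .
\end{equation}

\begin{lem}\label{lem:word}
Let $\word$ be a word with at most $L/2$ letters. Then
\begin{enumerate}
\item[(a)] $\E\word$ is a polynomial in $\kappa$ of degree less than $L$, with no constant term;
\item[(b)] $\word-\E\word\prec\sz(\word)/\sqrt r$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The word is a linear combination, with coefficients independent of $\kappa$, of products of at most $L$ entries of the matrices $S_\mu$. Each entry is affine in $w_\mu$, with a deterministic constant term. Expectations factor over $\mu$, and $\E w_\mu^l=\kappa^{l-1}$ for $l\ge1$. This gives the degree bound.

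Since the word contains some $\Theta_\ell$, each product contains an entry from the last $n$ rows of some $S_\mu$. That entry is $w_\mu$ times a centered function of $g_\mu$. In the factor belonging to this $\mu$, there is consequently no term of degree zero in $w_\mu$, and the term of degree one has mean zero. Its expectation is therefore divisible by $\kappa$.

(b) Let $\word^{(\mu)}$ be the word with $S_\mu$ replaced by zero. It does not depend on $(g_\mu,w_\mu)$. Burkholder's and Minkowski's inequalities for the Doob martingale give, for $p\ge2$,
\[
\|\word-\E\word\|_{L^p}^2\le C(p)\sum_{\mu\in I_1\cup I_2}\|\word-\word^{(\mu)}\|_{L^p}^2 .
\]
It suffices to show $\word-\word^{(\mu)}\prec\sz(\word)/\sqrt{rm}$. By transposition we may take $\mu\in I_1$. Each letter $M$ that involves block 1 has the form $M^{(\mu)}+m^{-1}A^\top S_\mu T$. Here $A$ has at most $r$ columns and is independent of $S_\mu$, and \eqref{eq:scales} gives $\|A\|\|T\|\prec\sz(M)\sqrt{m/r}$. Thus $\word-\word^{(\mu)}$ is a sum of boundedly many terms
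\[
m^{-l}\,v_0^\top S_\mu A_1S_\mu\cdots A_{l-1}S_\mu v_1,\qquad l\ge1 .
\]
The vectors $v_0,v_1$ and matrices $A_i$ are independent of $(g_\mu,w_\mu)$, each $A_i$ has rank at most $r$, and
\[
\|v_0\|\|v_1\|\prod_i\|A_i\|\prec\sz(\word)(m/r)^{l/2}.
\]
Condition on everything except $g_\mu$, and insert the definition of $S_\mu$. Each resulting product has at most two linear forms in $g_\mu$ and at most $l-1$ quadratic forms of rank at most $r$. By \eqref{eq:ros} and H\"older's inequality, the term is
\[
\prec m^{-l}r^{l-1}(m/r)^{l/2}\sz(\word)=r^{-1}(r/m)^{l/2}\sz(\word)\le\sz(\word)/\sqrt{rm}.\qedhere
\]
\end{proof}

{\bf Summing the words.} The coefficients $c_\kappa=(-1)^{\kappa-1}\binom L\kappa$ satisfy $\sum_{\kappa=1}^L c_\kappa p(\kappa)=p(0)$ for all polynomials $p$ of degree less than $L$. In particular, $\widetilde P-P=\sum_\kappa c_\kappa(\Pi_\kappa-P)$. We split the words into three groups.

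First, by \eqref{eq:size}, the words with more than $L/2$ letters contribute w.o.p.\ at most
\[
\sum_{k>L/2}(CN^\epsilon)^k\rho^{k-2}\sqrt r\,\cE\le\cE
\]
for a small fixed $\epsilon$, because $\rho^{L/2-2}\le1/N$.

Second, let $\word$ be one of the boundedly many non-basic words with at most $L/2$ letters, and let $\word_\kappa$ be its value at level $\kappa$. Lemma~\ref{lem:word} and \eqref{eq:size} give
\[
\sum_\kappa c_\kappa\word_\kappa=\sum_\kappa c_\kappa(\word_\kappa-\E\word_\kappa)\prec\rho\,\cE .
\]
These words also contribute at most $\cE$ w.o.p.

Third, Lemma~\ref{lem:mean}(b) gives $\|A^\top\Theta_\ell v\|\le C\tau\|A\|\|v\|\sqrt{(k+t)/n}$ with probability at least $1-2e^{-t}$. The case $k=1$ bounds the four basic words with a single $\Theta_\ell$ by $C\tau(\alpha+\beta)\sqrt{t/n}$. The cases $k=r$ (applied to the transpose, as $H_2$ is symmetric) and $k=n$ give
\[
\|\Theta_2^\top b\|\le C\tau\sqrt{(r+t)/n},\qquad \|\Theta_2DU^\top a\|\le C\tau\alpha .
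\]
Conditionally on block 2, the case $k=1$ then bounds the two remaining basic words by $C\tau^2\sqrt{t(r+t)}/n$ and $C\tau^2\alpha\beta\sqrt{t/n}$. A union bound proves \eqref{eq:main}.

For a regular triple, \eqref{eq:main} and \eqref{eq:stab} bound the error by $C(\tau+\tau^2)\sqrt{t/r}+C\tau^2t/r$. If $\tau\sqrt{t/r}\le1$, the last term is absorbed by the first. Otherwise \eqref{eq:angle} is trivial. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

{\bf Upper bounds.} The zero estimator shows $\cR\le1$. The upper bound in (a) is then \eqref{eq:angle} with $t$ a large constant.

For (b), assume $\delta\le\sigma\le\bar\sigma\le1/\delta$. Put $\bar\lambda=\sqrt\phi\,\bar\sigma$, $K=U\Lambda U^\top$, $\Sigma=I+K$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. Take $J$ disjoint blocks of $\lfloor d/J\rfloor$ columns, let $K_l$ be the average of $x_\mu x_\mu^\top-I$ over block $l$, and set
\[
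\check P=I-\prod_{l=1}^J(I-K_l/\bar\lambda).
\]
By independence, $\E\check P=P-U(I-\Lambda/\bar\lambda)^JU^\top$. Let $E_l=(K_l-K)/\bar\lambda$. The fourth moment bound gives
\[
\E(u^\top E_lv)^2\le CJ\|u\|_\Sigma^2\|v\|_\Sigma^2/n .
\]
Since $r\phi\le n$, we have $\tr\Sigma^2\le Cn$. Summing over $u=\Sigma^{1/2}e_i$ therefore gives $\E\|E_lv\|_\Sigma^2\le CJ\|v\|_\Sigma^2$. The symmetric matrix $A=I-K/\bar\lambda$ is a contraction for $\|\cdot\|_\Sigma$, and
\[
\check P-\E\check P=\sum_{l=1}^JA^{l-1}E_l\prod_{l'>l}(A-E_{l'}).
\]
Successive conditioning yields $\|u^\top(\check P-\E\check P)v\|_{L^2}\le(CJ)^J\|u\|_\Sigma\|v\|_\Sigma/\sqrt n$.

For $u\in\{e_2-e_1,e_3-e_1\}$, regularity and $\bar\lambda\le Cn/r$ give $\|u\|_\Sigma^2\le2+\bar\lambda\|Pu\|^2\le C(n/r)\|Pu\|^2$. By \eqref{eq:stab} and Chebyshev's inequality,
\[
\cR\le4(1-\sigma/\bar\sigma)^J+(CJ)^J\sqrt n/r .
\]
For equal spikes take $J=1$. In general, if $r/\sqrt n\to\infty$, let $J\to\infty$ slowly enough to obtain $\cR\to0$.

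{\bf A local lower bound.} From now on the entries are Gaussian and all spikes equal $\sigma$. With $\lambda=\sqrt\phi\,\sigma$, the columns of $X$ are independent $\mathcal N(0,I+\lambda P)$ vectors. The Kullback--Leibler divergence between the models $P$ and $P'$ is
\begin{equation}\label{eq:kl}
\frac{d\lambda^2}{2(1+\lambda)}(r-\tr PP')=\frac{n}{2\tau^2}(r-\tr PP').
\end{equation}
Consider the orthonormal vectors $f=(e_2-e_3)/\sqrt2$ and $g=(e_2+e_3-2e_1)/\sqrt6$. The vectors $e_2-e_1$ and $e_3-e_1$ are $(\sqrt6g\pm\sqrt2f)/2$. Suppose that, for some $s\in[0,2]$,
\begin{equation}\label{eq:gram}
\frac nr\,[f,g]^\top P[f,g]=\diag(1+s,1).
\end{equation}
Then both sides at $U_1$ have squared length $(2+s/2)r/n$, and
\begin{equation}\label{eq:cos}
\cos\theta_{23,1}=\frac{2-s}{4+s}\le\frac12-\frac s4 .
\end{equation}

Take $n_0=\lfloor n/(8r)\rfloor\ge n^\delta/9$ disjoint triples, the first being $(1,2,3)$, with corresponding vectors $f_l,g_l$. Let $v_1,\dots,v_r$ be orthonormal and orthogonal to all of them. For $s_1,\dots,s_{n_0}\in[0,2]$, let $U$ have columns
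\[
u_1=\sqrt{r/n}\sum_l\sqrt{1+s_l}\,f_l+t_1v_1,\qquad u_2=\sqrt{r/n}\sum_lg_l+t_2v_2,\qquad u_k=v_k\quad(k\ge3),
\]
where $t_1,t_2\ge\sqrt{5/8}$ normalize the columns. The $l$th triple satisfies \eqref{eq:gram} with $s=s_l$. Raising one $s_l$ from $0$ to $s$ changes its cosine by at least $s/4$. It moves $u_1$ by at most $Cs\sqrt{r/n}$, so the divergence \eqref{eq:kl} is at most $Cs^2r/\tau^2$. Le Cam's two-point method~\cite{Tsy}, with $s=c\min\{1,\tau/\sqrt r\}$, gives
\begin{equation}\label{eq:local}
\cR\ge c\min\{1,\tau/\sqrt r\}.
\end{equation}
Fano's inequality for the $n_0$ models with exactly one $s_l$ equal to $s=c\min\{1,\tau\sqrt{(\log n)/r}\}$, and all others zero, proves (c).

{\bf A lower bound from the posterior overlap.} Define
\[
q=\frac{r^2}n\quad\text{if }\sigma\le1-\delta,\qquad\qquad q=\frac{r^2}n+\frac{r\lambda^2}{\phi^2}\quad\text{if }\sigma\ge1+\delta .
\]
We will prove that
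\begin{equation}\label{eq:global}
\cR\ge c\min\{1,q^{-1/2}\}\qquad\text{whenever }\tau\ge1 .
\end{equation}
This completes (b), where $\tau\ge1/\sigma\ge1$. In (a), the bound \eqref{eq:local} suffices if $\tau^2\le2$. If $\tau^2>2$, then $\tau^2=\sigma^{-2}+\phi/\lambda$ implies $\phi/\lambda\ge\tau^2/2$. Together with $\tau^4\le4n/N$, this gives $q\le8r/\tau^4$, and \eqref{eq:global} completes (a).

Draw $U$ from the Haar measure, and condition $Y$ on $\|Y\|^2\le(1+\delta/2)d$. This conditioning changes all error probabilities by $o(1)$. Write $\langle\cdot\rangle$ for the average over two independent draws from the posterior given $X$, with projections $P$ and $P'$.

\begin{lem}\label{lem:overlap}
Let $\eta=\delta/8$. With probability at least $0.96$, $\langle\exp(\eta n\tr PP')\rangle\le\exp(Cnq)$.
\end{lem}

\begin{proof}
We first show that, for independent Haar $U,U'$ and fixed $\gamma\in(0,1)$,
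\begin{equation}\label{eq:wilks}
\E\exp\big(\tfrac{\gamma n}2\|U^\top U'\|_F^2\big)\le\exp(C_\gamma r^2).
\end{equation}
The integrand is at most $\det(I-U^\top P'U)^{-\gamma n/2}$. The determinant has Wilks' distribution, that of a product of independent $\mathrm{Beta}(p_i,r/2)$ variables with $p_i=(n-r-i+1)/2$, $1\le i\le r$~\cite{Mui}. With $u=\gamma n/2$, the $i$th factor has moment of order $-u$ equal to
\[
\frac{\Gamma(p_i+r/2)}{\Gamma(p_i)}\cdot\frac{\Gamma(p_i-u)}{\Gamma(p_i-u+r/2)}\le e^{C_\gamma r},
\]
where $\Gamma$ now denotes the gamma function and we used $r=o(n)$. This proves \eqref{eq:wilks}. The same holds with $d$ in place of $n$.

Let $M=\sqrt\lambda\,UY^\top$, and let $M'$ be an independent copy. The polar factor $V=Y(Y^\top Y)^{-1/2}$ is Haar and independent of $U$. Put $\xi=\|U^\top U'\|_F^2=\tr PP'$ and $\zeta=\|V^\top V'\|_F^2$. Then
\[
\tr M^\top M'\le(1+\delta/2)\lambda d\sqrt{\xi\zeta}=(1+\delta/2)\sigma\sqrt{n\xi\cdot d\zeta}.
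\]
If $\sigma\le1-\delta$, this is at most $(1-\delta/2)(n\xi+d\zeta)/2$. For any $\sigma$, since $\zeta\le r$, it is at most $n\xi/4+4nr\lambda^2/\phi^2$. In both regimes, \eqref{eq:wilks} gives
\[
\E\exp(\eta n\xi+\tr M^\top M')\le e^{Cnq}.
\]

Let $\mathcal L=\E_M\exp(\tr M^\top X-\|M\|_F^2/2)$ be the density of the law of $X$ with respect to pure noise. Then $\PP(\mathcal L<0.02)\le0.02$. Changing measure to pure noise and integrating out $X$ gives
\[
\E\big[\mathbf 1_{\{\mathcal L\ge0.02\}}\langle e^{\eta n\xi}\rangle\big]\le50\,\E\exp(\eta n\xi+\tr M^\top M').
\]
Markov's inequality and $nq\ge1$ finish the proof.
\end{proof}

We now convert the overlap bound into two priors that are hard to distinguish. For $0\le s\le1/2$, add an observation $h\sim\mathcal N(0,I+sP)$, conditionally independent of $(Y,Z)$ given $U$. The $\chi^2$ divergence of the conditional law of $h$ given $X$ from $\mathcal N(0,I)$ satisfies, on the event of Lemma~\ref{lem:overlap},
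\[
1+\chi^2=\big\langle\det(I-s^2PP')^{-1/2}\big\rangle\le\big\langle e^{s^2\tr PP'}\big\rangle\le\big\langle e^{\eta n\tr PP'}\big\rangle^{s^2/(\eta n)}\le e^{Cs^2q}.
\]
The equality is a Gaussian integral, and the second inequality is Jensen's. Choose $s=c_1\min\{1,q^{-1/2}\}$ with $c_1$ small. The laws of $(X,h)$ at parameters $s$ and $0$ are then within $0.1$ in total variation.

Given $h$, draw $O$ uniformly among the orthogonal matrices with $Oh=\|h\|f$. The two laws of $OX$ are also within $0.1$. Since $(Y,Z)$ is independent of $(U,O)$, the matrix $OX$ follows our model with latent matrix $OU$. We have thus defined two priors on the latent matrix.

It remains to compute their angles. We have $O^\top f=h/\|h\|$, while $h^\top Ph$ and $h^\top(I-P)h$ are distributed as $(1+s)\chi_r^2$ and $\chi^2_{n-r}$. Hence
\[
\|PO^\top f\|^2=\frac rn\big(1+s'+O_P(r^{-1/2})\big),\qquad s'=\frac{s(n-r)}{n+sr}\in[s/2,s].
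\]
Given $(U,h)$, the vector $O^\top g$ is uniform on the unit sphere of $h^\perp$. So $\|PO^\top g\|^2$ has mean $(r+O(1))/n$ and variance $O(r/n^2)$. The cross term $g^\top OPO^\top f$ has mean zero and variance at most $\|PO^\top f\|^2/(n-1)$. With probability at least $0.95$, the projection $OPO^\top$ therefore satisfies \eqref{eq:gram} with parameter $s'$, up to an error $C/\sqrt r$. Under the other prior the same holds with parameter $0$.

Suppose $s\ge C_1/\sqrt r$ for a large constant $C_1$. On these events the triple is regular, and its cosine is within $s/32$ of $(2-s')/(4+s')$ or of $1/2$, respectively. By \eqref{eq:cos}, these two values are at least $s/8$ apart. If $\cR<s/32$, thresholding an estimator would distinguish the priors with total error probability at most $2(1/4+1/20)+o(1)<0.9$. This contradicts the total variation bound, so $\cR\ge s/32$.

If instead $s<C_1/\sqrt r$, then \eqref{eq:local} and $\tau\ge1$ already give $\cR\ge cs$. This proves \eqref{eq:global}. \qed

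\subsection{Proof of Theorem~\ref{thm:pca}}

Choose $U$ satisfying \eqref{eq:gram} with $s=2$. For $a=e_2-e_1$ and $b=e_3-e_1$, we then have $a^\top Pb=0$ and $\|Pa\|^2=\|Pb\|^2=3r/n$. Put $\widehat\alpha=\tr(P\widehat P)/r\in[0,1]$.

Conjugating $\widehat P$ by independent Haar rotations of the range and kernel of $P$ preserves its law and the value of $\widehat\alpha$. A quadratic form with symmetric matrix $F$ has variance at most $2\|F\|_F^2/k^2$ on the unit sphere of $\R^k$. A bilinear form in independent uniform unit vectors of $\R^k$ and $\R^{k'}$ has variance $\|F\|_F^2/(kk')$. Since $\|\widehat P\|_F^2=r$, each $u\in\{a,b,a+b\}$ satisfies
\[
u^\top\widehat Pu=\widehat\alpha\|Pu\|^2+\frac{(1-\widehat\alpha)r}{n-r}\|(I-P)u\|^2+O_P(\sqrt r/n).
\]
Using $a^\top b=1$ and $\|a\|^2=\|b\|^2=2$, we obtain
\[
\gamma_{23,1}(\widehat P)=\frac{1-\widehat\alpha}{2+\widehat\alpha}+o_P(1).
\]
As $1-\widehat\alpha\in[0,1]$, it suffices to show that $\bar\alpha=\E\widehat\alpha$ is bounded away from $1$.

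By invariance, $\E\widehat P=\bar\alpha P+\bar\beta(I-P)$ for every $P$, where $\bar\beta=(1-\bar\alpha)r/(n-r)=o(1)$. Take unit vectors $v$ in the range and $v'$ in the kernel of $P$, and rotate the model by an angle $\psi$ from $v$ towards $v'$. At $\psi=0$, the Fisher information is $n/\tau^2$ by \eqref{eq:kl}, and the derivative of $\E\,v^\top\widehat Pv'$ is $\bar\alpha-\bar\beta$. The Cram\'er--Rao inequality gives
\[
\frac{\tau^2(\bar\alpha-\bar\beta)^2}{n}\le\E(v^\top\widehat Pv')^2=\frac{\E\|P\widehat P(I-P)\|_F^2}{r(n-r)}\le\frac{1-\bar\alpha}{n-r}.
\]
Since $\tau\ge1/\sigma\ge\delta$, it follows that $1-\bar\alpha\ge c$. \qed

\end{document}
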